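# Feedback Capability under a Sensitivity Bound Alone: Exact Thresholds from Offline Model Libraries and Online Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinearly parameterized model often comes with no usable structure beyond a bound on its sensitivity to the parameters. Linear growth of this bound is known to permit adaptive stabilization in discrete time, but the largest admissible growth has not been determined for any number $n$ of parameters. This paper determines it for systems with additive input. The critical growth is $|x|\,2^{c\sqrt{\log_2|x|}}$. Under bounded disturbances, all systems obeying this bound are stabilizable if and only if $nc^2<8$, whatever their order and output dimension. Under Gaussian noise, all such first-order systems are almost surely stabilizable if and only if $nc^2<8(1+\sqrt2)^2$, and below this value asymptotically optimal regulation is possible. The controllers prepare a model library offline and combine its output predictions online, without excitation or identifiability. At both critical values we construct smooth time-invariant systems that no feedback stabilizes.

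## 1. Introduction

### 1.1. Background

How much uncertainty discrete-time feedback can handle is well understood when the parameters enter linearly. The system $y_{t+1}=\theta y_t^b+u_t+w_{t+1}$ is stabilizable exactly when $b<4$, under Gaussian noise [2] as well as bounded disturbances [3]. With several linear parameters, a polynomial criterion replaces the number 4, and it is again the same in both settings [4, 5, 6].

For nonlinear parameterizations, Li and Guo [7] related feedback capability to the sensitivity function, that is, the derivative of the dynamics in the parameters. They assume strictly ordered polynomial growth rates for its components, and for several parameters their necessary and sufficient conditions differ (see the discussion in [8]). Liu [8] recently found the exact exponent for one particular two-parameter family. Without special structure, the positive results stop at linear growth of the sensitivity [9, 10]. The most recent of them [10] motivates this restriction by noting that each superlinear power fails once the parameter dimension is large enough. For a fixed dimension, a basic question remains: *how fast may the sensitivity grow if nothing else is assumed?*

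Our starting point is the prediction theory of Li and Guo [1], which does not address stabilization. It aims at outputs rather than parameters. A sensitivity bound and a covering of the parameter set then replace excitation and identifiability, and several models are weighted online according to their prediction errors. The dynamics in [1] are bounded. In an unstable loop they are not, and the required accuracy depends on the size of the state. We therefore carry out the same idea at all resolutions at once.

### 1.2. Contributions

The question is answered in three parts. **(i) Bounded disturbances.** We find the critical growth and its exact constant, including the boundary case. **(ii) Random noise.** For first-order systems, the almost sure constant is exactly $1+\sqrt2$ times larger. Below it, the regret is $O(T^\epsilon)$ for every $\epsilon>0$. For comparison, the least-squares regulator of [10] assumes linear growth and can have regret of order $T^{n/(n+2)}$ up to logarithms, although it allows higher order, nonlinear inputs and heavier tails. **(iii) Comparison with linear parameterization.** On the scale of powers, the critical exponent is 1 even for a single parameter.

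Several devices are borrowed. Tolerant nets at many scales appear in contextual search [11], and a single vote across scales appears in [12]. Choosing a prediction that balances all bets is defensive forecasting [13]. Exponential weighting is classical [14], and minimax trade-offs between performance and information are used in [15]. Lemma A.2 is a multiscale relative of the bounds between entropy and guessing in [16]. Randomly shifted grids are used as in [17].

Section 2 sets up the problem and the algorithms. Section 3 states two prediction lemmas and the main theorems, and Section 4 proves the theorems. Section 5 concludes. The appendices prove the lemmas.

## 2. Problem Formulation

### 2.1. Notation

Throughout, $\log$ and the entropy $H$ have base 2, $\ln$ is the natural logarithm, and $\kappa\triangleq1+\sqrt2$. The Euclidean norm is $\|\cdot\|$, and $B(z,r)$ is a closed ball. The constant $C$ may change from line to line.

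### 2.2. System and assumptions

Consider
$$y_{t+1}=f_t(\theta^*,x_t)+u_t+w_{t+1},\qquad x_t=(y_t,\dots,y_{t-p+1}),\tag{2.1}$$
where $y_t,u_t,w_t\in\mathbb R^q$, the Borel maps $f_t$ are known, and $\theta^*\in\Theta\triangleq[0,1]^n$ is unknown. Let $|x|$ be the largest norm of the $p$ blocks of $x$, and let $\ell(x)\triangleq\log\max\{2,|x|\}$.

**Assumption 2.1.** There are known $L>0$ and $c\ge0$ such that, for all $t,x$ and $\theta,\theta'\in\Theta$,
$$\|f_t(\theta,x)-f_t(\theta',x)\|\le L\,2^{\ell(x)+c\sqrt{\ell(x)}}\,\|\theta-\theta'\|_\infty .$$

Linear growth is the case $c=0$. The next assumption is used only in the stochastic setting.

**Assumption 2.2.** For a known $\sigma>0$ and all $v\in\mathbb R^q$,
$$\mathbb E[e^{\langle v,w_{t+1}\rangle}\mid w_1,\dots,w_t]\le e^{\sigma^2\|v\|^2/2}.$$

By the Borel–Cantelli lemma and the martingale strong law, it implies $\|w_t\|=O(\sqrt{\log t})$ and $\sum_{t\le T}\|w_t\|^2=O(T)$ a.s.

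A *deterministic* feedback law makes $u_t$ a function of the outputs up to time $t$. A *randomized* law may also use i.i.d. uniform seeds $\xi_0,\dots,\xi_t$ independent of the noise. In the stochastic setting, laws are required to be Borel.

**Definition 2.3.** System (2.1) is *robustly stabilizable* if some deterministic law gives $\sup_t\|y_t\|<\infty$ for every $\theta^*$, every $x_0$ and every bounded sequence $\{w_t\}$. It is *almost surely stabilizable* if some randomized law gives $\sum_{t\le T}\|y_t\|^2=O(T)$ a.s. for every $\theta^*$ and $x_0$.

### 2.3. Offline phase

For $j\ge1$, let $\Theta_j$ consist of the centers of the $2^{nj}$ dyadic cubes of side $2^{-j}$ in $\Theta$. These sets form the model library, and no data are needed to build it. For the analysis, fix $\theta_j\in\Theta_j$ with $\|\theta_j-\theta^*\|_\infty\le2^{-j}$. Put
$$\ell_t\triangleq\ell(x_t),\qquad D_t\triangleq L2^{\ell_t+c\sqrt{\ell_t}},\qquad z_{t+1}\triangleq y_{t+1}-u_t .$$
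The set $f_t(\Theta,x_t)$ has diameter at most $D_t$, and
$$\|f_t(\theta_j,x_t)-z_{t+1}\|\le D_t2^{-j}+\|w_{t+1}\|.\tag{2.2}$$

### 2.4. Online phase

Both controllers form a prediction $\hat z_t$ of $z_{t+1}$ and apply $u_t=-\hat z_t$. Thus $y_{t+1}=z_{t+1}-\hat z_t$ is the prediction error.

**Algorithm 2.1 (balanced prediction).** Models are indexed by $i=(j,\vartheta,b)$, with integers $j,b\ge1$ and $\vartheta\in\Theta_j$. The initial weights $\pi_{0,i}=2^{-b-nj}/(j(j+1))$ sum to one. Let $\chi(s)=\min\{1,(s-1)_+\}$. At time $t$:

1. Compute $\hat z_{t,i}=f_t(\vartheta,x_t)$, the tolerance $\tau_{t,i}=D_t2^{-j}+b$, and the vote
$$v_{t,i}(z)=\chi\!\left(\frac{\|\hat z_{t,i}-z\|}{\tau_{t,i}}\right)\frac{\hat z_{t,i}-z}{\|\hat z_{t,i}-z\|}.$$
2. Choose $\hat z_t$ such that $\sum_i\pi_{t,i}v_{t,i}(\hat z_t)=0$.
3. Update $\pi_{t+1,i}=\pi_{t,i}\big(1+\langle v_{t,i}(\hat z_t),\,y_{t+1}/\|y_{t+1}\|\rangle\big)$.

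Here $0/\|0\|=0$.

The second algorithm solves a finite game when the state is large. Take $D>0$, integers $1\le I\le J$, a finite nonempty set $\mathcal Z\subset\mathbb R^q$ of diameter at most $D$, and measures $\nu_I,\dots,\nu_J$ on $\mathbb R^q$ of mass at most one. Define the *resolution* and the *information gain* by
$$\rho(z',z)\triangleq\min\Big\{J,\log\frac D{\|z'-z\|}\Big\},\qquad g(z)\triangleq\sum_{j=I}^J\frac1{j(j+1)}\log\frac1{\nu_j(B(z,4D2^{-j}))}.$$
On $\mathcal Z$ they take values in $[0,J]$ and $[0,\infty]$. For $\omega>0$, put
$$\mathcal V(\omega)\triangleq\max_\pi\min_{z\in\mathcal Z}\Big\{\sum_{z'\in\mathcal Z}\pi(z')\rho(z',z)+\omega g(z)\Big\},\tag{2.3}$$
where $\pi$ ranges over distributions on $\mathcal Z$. This is a linear program, and we fix a Borel rule for selecting a maximizer.

**Algorithm 2.2 (randomized prediction, $p=1$).** Fix $\mu>0$ and set $V_{0,j}=\Theta_j$. Call $t$ *high* if $\ell_t>\lambda_t\triangleq2\log\log(t+4)$, and *low* otherwise.

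1. At a low time, let $\hat z_t$ be the average of $f_t(\vartheta,y_t)$ over $j\ge1$ and $\vartheta\in\Theta_j$, with weights proportional to
$$\frac{2^{-nj}}{j(j+1)}\exp\Big(-\frac1{4\sigma^2}\sum_{s<t,\ s\text{ low}}\|z_{s+1}-f_s(\vartheta,y_s)\|^2\Big).$$
2. At a high time, put $I_t=\lceil\ell_t^{1/4}\rceil$ and $J_t=\lceil\sqrt{\ell_t}\log\ell_t\rceil$. Use $\xi_t$ to draw $\hat z_t$ from a maximizer of (2.3) with data $D_t,I_t,J_t$, $\omega=\mu\ell_t$ and $\mathcal Z=f_t(\Theta_{J_t},y_t)$. The measure $\nu_j$ is the image under $f_t(\cdot,y_t)$ of the uniform law on $V_{t,j}$, or zero if $V_{t,j}$ is empty.
3. After a high time, for $I_t\le j\le J_t$, set
$$V_{t+1,j}=\{\vartheta\in V_{t,j}:\|f_t(\vartheta,y_t)-z_{t+1}\|\le2D_t2^{-j}\}.$$
In all other cases, set $V_{t+1,j}=V_{t,j}$.

## 3. Main Results

### 3.1. Prediction lemmas

The first lemma says that a large error reveals almost one bit about the parameter, simultaneously at every resolution. The second gives the exchange rate between resolution and information for a random prediction. Both are proved in Appendix A.

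**Lemma 3.1.** *Under Assumption 2.1, Algorithm 2.1 is well defined. For integers $j\ge1$ and $b\ge\max\{1,\sup_t\|w_t\|\}$, and any $K\ge3$,*
$$\#\{t:\|y_{t+1}\|\ge K(D_t2^{-j}+b)\}\le\frac{nj+b+\log(j(j+1))}{\log(2-K^{-2})}.$$

**Lemma 3.2 (Resolution Lemma).** *For $\omega\ge1$ and every integer $K\in[I,J]$,*
$$\mathcal V(\omega)\ge2\kappa\sqrt{\omega(1-K/J)}-\frac{\kappa^2\omega}K-I-\log(12q^{3/2}\omega).$$

Taking $K=\lceil\sqrt{\ell_t\log\ell_t}\rceil$, we see that the game in Algorithm 2.2 has value at least
$$(2\kappa\sqrt\mu-o(1))\sqrt{\ell_t}\qquad(\ell_t\to\infty),\tag{3.1}$$
uniformly over histories.

### 3.2. Theorems on the feedback capability

**Theorem 3.3.** *Let $n,p,q\ge1$.*

*(i) If Assumption 2.1 holds with $nc^2<8$, then Algorithm 2.1 robustly stabilizes (2.1).*

*(ii) If $nc^2\ge8$, there is a time-invariant $C^\infty$ map $f$ satisfying Assumption 2.1 with the following property. For every $W>0$ and every deterministic law, some $\theta^*$, $x_0$ and disturbances $\|w_t\|\le W$ give $\log\|y_t\|\ge t^2/(2n)$ for all $t$.*

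**Theorem 3.4.** *Let $p=1$ and $n,q\ge1$.*

*(i) Let Assumptions 2.1 and 2.2 hold with $nc^2<8\kappa^2$, and take $c^2/(4\kappa^2)<\mu<2/n$. For every $\theta^*$, $y_0$ and $\epsilon>0$, Algorithm 2.2 gives*
$$\sum_{t=1}^T\|y_t-w_t\|^2=O(T^\epsilon)\quad a.s.\tag{3.2}$$
*In particular, (2.1) is almost surely stabilizable, and $T^{-1}\sum_{t\le T}(\|y_t\|^2-\|w_t\|^2)\to0$ a.s.*

*(ii) Let $nc^2\ge8\kappa^2$ and let the noise be i.i.d. $N(0,\sigma^2I_q)$. There is a time-invariant $C^\infty$ map $f$ satisfying Assumption 2.1 with the following property. For every randomized law, there are $y_0$ and a set of $\theta^*$ of positive Lebesgue measure for which, with positive probability, $\log\|y_t\|\ge\kappa^2t^2/(2n)$ for all $t$.*

**Corollary 3.5 (powers).** *In the setting of either theorem and for each $n\ge1$, a sensitivity bound $O(1+|x|^b)$ guarantees stabilizability if and only if $b\le1$.*

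This follows because $2^{c\sqrt{\log r}}=o(r^\delta)$ for every $\delta>0$.

**Corollary 3.6 (Bayesian formulation).** *Let $p=1$, let the noise be i.i.d. $N(0,\sigma^2I_q)$, and let $\theta^*$ be independent of it with a known positive density on $\Theta$. Every system satisfying Assumption 2.1 can be stabilized almost surely, from every $y_0$, by a deterministic law if and only if $nc^2<8\kappa^2$.*

*Proof.* Necessity follows from Theorem 3.4(ii). For sufficiency, take $u_0=0$ and start Algorithm 2.2 at time 1. By Fubini's theorem, the seeds can be fixed so that (3.2) holds for Lebesgue-almost every $(\theta^*,y_1)$. For each $y_0$, this pair has a density and is independent of the later noise. ∎

### 3.3. Further discussions

The following explanations are heuristic and are not used in the proofs.

**(i) Why is the threshold so close to linear growth?** With a linear parameter, one large output reveals many digits of $\theta^*$. With a nonlinear one, it may reveal only one. After $k$ large errors the parameter is then known to accuracy $2^{-k/n}$, so the logarithm of the state obeys $\ell'(k)\approx c\sqrt{\ell}-k/n$. This equation has a solution $\ell=x^2k^2$ with $x>0$ exactly when $nc^2\ge8$.

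**(ii) Why do the two settings differ?** A random guess of one digit is right half the time. The plant therefore needs finer digits in reserve, and the $m$th is decisive with probability $2^{-m}$. If it devotes a fraction $d_m$ of all digits to the $m$th reserve, the loss $k/n$ becomes $(k/n)\sum_m2^{-m}/d_m$. Subject to $\sum_md_m=1$, the least value of this sum is $(\sum_m2^{-m/2})^2=\kappa^2$.

## 4. Proofs of the Main Theorems

### 4.1. Proof of Theorem 3.3(i)

Choose $n'>n$ with $n'c^2<8$, and fix $b$ as in Lemma 3.1. Take $K$ so large that the bound in that lemma is at most $n'j+C$ for all $j\ge1$.

Suppose that $M_t\triangleq\max_{s\le t}\ell_s$ is unbounded. Let $t_0<t_1<\cdots$ be the times with $M_{t+1}>M_t\ge\log(2Kb)$, and put $r_k=M_{t_k}$. Then $r_{k+1}=\log\|y_{t_k+1}\|$. Define
$$\rho_k\triangleq r_k+c\sqrt{r_k}-r_{k+1}+\log(2KL).$$
If $\rho_k\le j$, then $\|y_{t_k+1}\|\ge\max\{2KD_{t_k}2^{-j},2Kb\}$, so Lemma 3.1 counts $t_k$. Hence $\#\{k:\rho_k\le j\}\le n'j+C$ for all $j\ge1$.

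It follows that the $\rho_k$ are bounded below, and that the $h$th smallest of $\rho_0,\dots,\rho_{k-1}$ is at least $h/n'-C$. Summing the definition of $\rho_k$ gives
$$r_k+\frac{k^2}{2n'}\le c\sum_{h<k}\sqrt{r_h}+O(k).\tag{4.1}$$
Since $r_k$ is increasing, $r_k\le ck\sqrt{r_k}+O(k)$, so $x\triangleq\limsup_k\sqrt{r_k}/k$ is finite. Dividing (4.1) by $k^2$ yields $x^2-cx/2+1/(2n')\le0$. This is impossible, because the discriminant $c^2/4-2/n'$ is negative. ∎

### 4.2. Proof of Theorem 3.4(i)

Let $\mathcal F_t=\sigma\{w_1,\dots,w_t,\xi_0,\dots,\xi_{t-1}\}$. Put $e_t=\hat z_t-f_t(\theta^*,y_t)=w_{t+1}-y_{t+1}$, and note that $\|e_t\|\le D_t$ at all times.

**Step 1: low times.** At low times $t<T$ we have $D_t=O(\log^3T)$. For $i=(j,\vartheta)$, let $e_{t,i}=f_t(\vartheta,y_t)-f_t(\theta^*,y_t)$ and
$$Z_T=\sum_i\frac{2^{-nj}}{j(j+1)}\exp\Big(-\frac1{4\sigma^2}\sum_{t<T,\ t\text{ low}}\big(\|e_{t,i}\|^2-2\langle e_{t,i},w_{t+1}\rangle\big)\Big).$$
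The normalized summands of $Z_t$ are the algorithm's weights, which we denote by $p_{t,i}$. At a low time, Assumption 2.2, the bound $e^{-x}\le1-x/(1+x)$ and Jensen's inequality give
$$\frac{\mathbb E[Z_{t+1}|\mathcal F_t]}{Z_t}\le\sum_ip_{t,i}\exp\Big(-\frac{\|e_{t,i}\|^2}{8\sigma^2}\Big)\le\exp\Big(-\frac{\|e_t\|^2}{8\sigma^2+D_t^2}\Big).$$
Thus $Z_T\exp\big(\sum_{t<T,\,t\text{ low}}\|e_t\|^2/(8\sigma^2+D_t^2)\big)$ is a nonnegative supermartingale, and it is a.s. bounded. Keeping only the term $(j,\theta_j)$ with $j=\lceil2\log T\rceil$ shows that $\ln(1/Z_T)\le O(\log T)$. Therefore
$$\sum_{t<T,\ t\text{ low}}\|e_t\|^2=O(\log^7T)\quad a.s.\tag{4.2}$$

Let $s_1<s_2<\cdots$ be the starting times of the maximal runs of high times. If $s_h$ is large, then $s_h-1$ is low and $\|y_{s_h}\|>\log^2s_h$, so $\|e_{s_h-1}\|\ge1$. Also $\|y_{s_h}\|\le D_{s_h-1}+\|w_{s_h}\|$. With (4.2), this gives
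$$h=O(\log^7s_h),\qquad\ell_{s_h}=O(\lambda_{s_h})\quad a.s.\tag{4.3}$$

**Step 2: the total information is limited.** At all large high times,
$$D_t2^{-J_t}\ge L2^{\ell_t/2}\ge L\log t\ge\|w_{t+1}\|.$$
By (2.2), no $\theta_j$ is removed from $V_{t,j}$ at these times. The earlier updates affect finitely many $j$, and $I_t\ge\lambda_t^{1/4}\to\infty$. Hence, after some a.s. finite time $t^*$, every high time satisfies the displayed inequalities and $\theta_j\in V_{t+1,j}$ for $I_t\le j\le J_t$.

At a high time, put $z_t^*=f_t(\theta_{J_t},y_t)$, $\rho_t=\rho(\hat z_t,z_t^*)$ and $g_t=g(z_t^*)$. For $t\ge t^*$ we have $\|z_t^*-z_{t+1}\|\le2D_t2^{-J_t}$, and so
$$\|y_{t+1}\|\le3D_t2^{-\rho_t}.\tag{4.4}$$
Moreover, for $I_t\le j\le J_t$, every member of $V_{t+1,j}$ predicts a point of $B(z_t^*,4D_t2^{-j})$. This ball therefore has $\nu_j$-mass at least $|V_{t+1,j}|/|V_{t,j}|$. Telescoping for each $j$, over any set of high times $t\ge t^*$ with $\ell_t\le M$, we obtain
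$$\sum_tg_t\le\sum_{j\le\lceil\sqrt M\log M\rceil}\frac{nj}{j(j+1)}=\Big(\frac n2+o(1)\Big)\ln M.\tag{4.5}$$

**Step 3: high runs are short and small.** Choose $\eta>0$ with $c+2\eta<2\kappa\sqrt\mu$ and $\mu n/2<1-\eta$. By (3.1), at all large high times,
$$\mathbb E[\rho_t|\mathcal F_t]+\mu\ell_tg_t\ge(c+2\eta)\sqrt{\ell_t}+\log(3L).$$
Put $d_t=(\mathbb E[\rho_t|\mathcal F_t]-\rho_t)/\ell_t$. If $t$ is large and both $t$ and $t+1$ are high, then (4.4) gives
$$\ln\ell_{t+1}-\ln\ell_t\le\frac{\ell_{t+1}-\ell_t}{\ell_t}\le\mu g_t+d_t-2\eta\ell_t^{-1/2}.\tag{4.6}$$

Let $Y(s)\ge0$ be the supremum of $\sum_{r=s}^{t-1}(d_r-\eta\ell_r^{-1/2})$ over those $t\ge s$ for which $s,\dots,t-1$ are all high. Take $\beta=\lambda_s^{1/4}\le\ell_r^{1/4}$. Since $\rho_r\in[0,J_r]$, Hoeffding's lemma gives
$$\ln\mathbb E[e^{\beta d_r}|\mathcal F_r]\le\frac{\beta^2J_r^2}{8\ell_r^2}\le\beta\eta\ell_r^{-1/2}$$
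once $s$ exceeds a deterministic constant. For any stopping time $s$, on the event that it is finite and this large, the supermartingale maximal inequality yields
$$P(Y(s)\ge x\mid\mathcal F_s)\le\exp(-\lambda_s^{1/4}x).$$
Consequently, $Y(s)<\infty$ for all large $s$, a.s. The Borel–Cantelli lemma and (4.3) also give, for all large $h$ with $s_h<\infty$,
$$Y(s_h)\le2\lambda_{s_h}^{-1/4}\ln h=O(\lambda_{s_h}^{3/4}).\tag{4.7}$$

Now let $s,\dots,t$ be high, with $s$ large, and let $M=\max_{s\le r\le t}\ell_r$. Summing (4.6) and using (4.5), we get for $s\le t'\le t$
$$\ln\ell_{t'}+\eta(t'-s)M^{-1/2}\le\ln\ell_s+(1-\eta)\ln M+Y(s)+C.$$
Choosing $t'$ with $\ell_{t'}=M$ gives $\eta\ln M\le\ln\ell_s+Y(s)+C$. Choosing $t'=t$ then bounds $t-s$. Thus every run is finite.

By (4.3) and (4.7), both the length of run $h$ and the largest $\ell_t$ in it are at most $\exp(O(\lambda_{s_h}^{3/4}))=(\log s_h)^{o(1)}$. Hence $D_t\le s_h^{o(1)}$ throughout that run. There are $O(\log^7T)$ runs before time $T$, so the high times contribute at most $T^{o(1)}$ to $\sum_{t<T}\|e_t\|^2$. Together with (4.2), this proves (3.2). The remaining claims follow from the Cauchy–Schwarz inequality. ∎

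### 4.3. The unstabilizable systems

It suffices to take $p=q=1$. In general, let $f$ depend on and act on the first coordinate of $y_t$ only. The other coordinates then receive zero disturbance, or merely supply independent randomness to the controller.

**Digits.** Build a Cantor set in $[0,1]$ as follows. At stage $r$, remove a central open interval of length $2^{-r}/(r(r+1))$ from each of the $2^{r-1}$ remaining intervals. The limit set has measure $1/2$. Let $E\subset\Theta$ be its $n$th power.

For $\theta\in E$ and $\nu=(r-1)n+h$ with $1\le h\le n$, let $\varepsilon_\nu=\pm1$ record whether coordinate $h$ goes right or left at stage $r$. Every sign sequence occurs, and the signs are i.i.d. uniform when $\theta$ is uniform on $E$. The stage-$r$ intervals are at least $2^{-r}/(r(r+1))$ apart. Hence $\varepsilon_\nu$ extends to a smooth $\varphi_\nu:\mathbb R^n\to[-1,1]$ with Lipschitz constant at most $C\nu^22^{\nu/n}$.

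For $A\subset\{1,\dots,N\}$, the product $\varphi_A=\prod_{\nu\in A}\varphi_\nu$ has Lipschitz constant at most $CN^32^{N/n}$. On $E$ it equals the parity $\varepsilon_A=\prod_{\nu\in A}\varepsilon_\nu$.

**Amplitudes.** The two theorems use the following constants.

| | $a$ | $\beta_m$ | $\bar m(k)$ |
|---|---|---|---|
| Theorem 3.3 | $1/n$ | $1$ | $1$ |
| Theorem 3.4 | $\kappa^2/n$ | $2^{m/2}/\kappa$ | $\lceil2\log k\rceil$ |

We may take $c=\sqrt{8a}$, the critical value. For large real $k$ and $1\le m\le\bar m(k)$, put
$$\Lambda(k)=\tfrac a2k^2+k^{7/4},\qquad N_m(k)=\lceil na\beta_mk\rceil,\qquad\alpha_m(k)=N_m(k)^{-4}\,2^{\Lambda(k)+c\sqrt{\Lambda(k)}-N_m(k)/n}.$$
Then $\alpha_{m+1}\le\alpha_m/4$. Since $N_m(k)=O(k^2)$, we also have, uniformly in $m$,
$$\begin{aligned}\log\frac{\alpha_m(k)}2\ \ge\ G_m(k)&\triangleq\Lambda(k)+c\sqrt{\Lambda(k)}-a\beta_mk-\sqrt k\\&=\Lambda(k)+a(2-\beta_m)k+2k^{3/4}+O(\sqrt k).\end{aligned}\tag{4.8}$$

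**The map.** For $|y|\ge1$, define the *clock* $k(y)=\Lambda^{-1}(\log\lfloor|y|\rfloor)$. Let $f$ be even in $y$ and zero for $|y|<i_0$, where $i_0$ is a large integer.

For each integer $i\ge i_0$, write $k=k(i)$ and divide $[i,i+1)$ into $i$ equal *periods*. Divide each period into equal cells, one for each *label* $(A_1,\dots,A_{\bar m(k)})$ with $A_m\subset\{1,\dots,N_m(k)\}$. On the cell with this label, set
$$f(\theta,y)=\psi(y)\sum_{m\le\bar m(k)}\alpha_m(k)\varphi_{A_m}(\theta).$$
Here $\psi$ is a smooth $[0,1]$-valued function that vanishes near the ends of the cell. It equals one on a central *plateau* occupying a fraction $1-1/i$ of the cell.

The map $f$ is smooth. Its Lipschitz constant in $\theta$ is at most $C\,i\,2^{c\sqrt{\log i}}\sum_mN_m(k)^{-1}$, so Assumption 2.1 holds.

Below we relabel the initial time as a large integer $t_0$ and write $k_t=k(y_t)$. The growth claimed in both theorems follows once $k_t\ge t$ for all $t\ge t_0$.

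### 4.4. Proof of Theorem 3.3(ii)

Since $\Lambda'(k)=ak+\frac74k^{3/4}$, (4.8) gives $G_1(k)\ge\Lambda(k+1)$ for large $k$. We keep $y_t$ on a plateau labelled $\{t\}$ with $k_t\ge t$, and choose $y_{t_0}$ accordingly.

Once $u_t$ is chosen, set $\varepsilon_t=1$ if $u_t\ge0$ and $\varepsilon_t=-1$ otherwise. The number $\alpha_1(k_t)\varepsilon_t+u_t$ has modulus at least $\alpha_1(k_t)$, so its clock is at least $k_t+1$. Its period therefore contains a plateau labelled $\{t+1\}$. Choose $w_{t+1}$ to move it there. For large $t_0$, the period is shorter than $W$.

Finally, take $\theta^*\in E$ with the chosen digits. The constructed sequence is then a trajectory of (2.1). ∎

### 4.5. Proof of Theorem 3.4(ii)

Let $\mathbb F^x$ be the space of vectors over $\mathbb F_2$ supported on $\{1,\dots,x\}$, and identify sets with their indicator vectors. The next lemma is proved in Appendix B.

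**Lemma 4.1.** *Fix positive integers $n_1,\dots,n_R$. At step $r$, depending on the past, either skip the step or choose $N\ge n_r$ and draw a uniform vector from $\mathbb F^N$. The drawn vectors are linearly dependent with probability at most*
$$\sum_r2^{\#\{r':\,n_{r'}\le n_r\}-n_r}.$$

Let $\theta^*$ be uniform on $E$. Let $y_{t_0}$ be independent of it and uniform on the plateaus of one period with clock at least $2t_0$. We show that $P(k_t\ge t\text{ for all }t\ge t_0)\to1$ as $t_0\to\infty$, uniformly over feedback laws. Fubini's theorem then gives the result.

**Step 1: an ideal process.** Modify each transition as follows. If the new output has modulus at least $i_0$, replace it by a uniform point on the plateaus of its period.

The Gaussian density has total variation at most $1/\sigma$. So, on $\{|y|\ge R\}$ with integer $R\ge i_0$, averaging it over periods changes it by at most $1/(\sigma R)$ in $L^1$. Moving the mass to the plateaus changes it by at most a further $2/R$.

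Our event is $\{|y_t|\ge R_t\text{ for all }t\}$, where $R_t=\lceil2^{\Lambda(t)}\rceil$. Replacing the transitions one at a time changes its probability by at most $(2+1/\sigma)\sum_{t>t_0}R_t^{-1}$, which tends to zero. We may therefore work with the ideal process. In it, given the past and the period of $y_t$, the sets $A_{t,m}$ in the label of $y_t$ are independent and uniform on $\mathbb F^{N_m(k_t)}$.

Let $(\hat\varepsilon_m)$ be the lexicographically first sign vector minimizing $|\sum_m\alpha_m(k_t)\hat\varepsilon_m+u_t|$. Let $m_t$ be the first $m$ with $\varepsilon_{A_{t,m}}\ne\hat\varepsilon_m$, or $\infty$ if there is none. For $t=t_0,t_0+1,\dots$, check the following conditions in order:

- (a) $k_t\ge t+\sqrt t$;
- (b) the vectors $A_{s,m}$, $s\le t$, are linearly independent;
- (c) $m_t\le\frac43\log t$ and $|w_{t+1}|\le t$.

For each type, we bound the probability that the first failure is of that type.

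**Step 2: failures of (b) and (c).** Put $n_{t,m}=\lceil\kappa2^{m/2}(t+\sqrt t)\rceil$. At most $N/(\kappa2^{m/2})$ integers $t\ge1$ satisfy $n_{t,m}\le N$, and these bounds sum over $m$ to $N$. For $m=1$, use instead $\#\{t\ge1:t+\sqrt t\le x\}\le x-\sqrt{x/2}$, which holds for $x\ge2$. For large $N$ this gives
$$\#\{(t,m):n_{t,m}\le N\}\le N-\sqrt N/3.$$
Apply Lemma 4.1 to the pairs with $t_0\le t\le T$ and $m\le T$, skipping a pair if (a) fails at $t$ or if $m>\bar m(k_t)$. Letting $T\to\infty$, type (b) has probability at most $\sum_{t\ge t_0}\sum_m2^{-\sqrt{n_{t,m}}/3}$, which tends to zero.

Let $\mathcal H_t$ be generated by the seeds, the outputs and noises up to time $t$, and the parities $\varepsilon_{A_{s,m}}$ with $s<t$. The process depends on $\theta^*$ only through these parities. Given $\mathcal H_t$, the digits are therefore uniform subject to them.

Under (b), the new parities are thus conditionally i.i.d. uniform, and $P(m_t=m|\mathcal H_t)=2^{-m}$ for $m\le\bar m(k_t)$. Type (c) has probability at most $\sum_{t\ge t_0}\big(2t^{-4/3}+P(|w_{t+1}|>t)\big)$, which also tends to zero.

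**Step 3: failures of (a).** Suppose that (a)–(c) hold at time $t$, and write $m=m_t$. Then $\beta_m\le t^{2/3}$, so $G_m$ is increasing on $[t,\infty)$, and (4.8) gives $\alpha_m(k_t)\ge6(t+1)$.

Two signed sums of the amplitudes that first differ at index $m$ are at least $\frac43\alpha_m$ apart. The choice of $\hat\varepsilon$ therefore gives $|f(\theta^*,y_t)+u_t|\ge\frac23\alpha_m(k_t)$, and so $\lfloor|y_{t+1}|\rfloor\ge\alpha_m(k_t)/2$. Put $\tilde k_t=\min\{k_t,2t\}$. By (4.8) and the monotonicity of $G_m$,
$$k_{t+1}\ge\tilde k_t+\Delta_{m_t}(\tilde k_t),\qquad\Delta_m(k)\triangleq\Lambda^{-1}(G_m(k))-k.\tag{4.9}$$

For $t\le k\le2t$ and $m\le\frac43\log t$, we have $G_m(k)-\Lambda(k)=O(\beta_mk)=o(k^2)$. Hence $\Delta_m(k)=O(\beta_m)$. Since $\Lambda''$ is bounded on $[1,\infty)$, Taylor's formula gives
$$\Delta_m(k)=\frac{a(2-\beta_m)k+2k^{3/4}}{ak+\frac74k^{3/4}}+O\Big(k^{-1/2}+\frac{\beta_m^2}k\Big).$$
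In particular, $\Delta_m\le\Delta_1\le2$, so (4.9) also holds with $\tilde k_{t+1}$ on the left.

Now $\sum_{m\ge1}2^{-m}(2-\beta_m)=1$, the terms with large $m$ are negative, and $2^{-m}\beta_m^2=\kappa^{-2}$. Summing over $m\le\frac43\log t$, we obtain a constant $\delta>0$ such that, for large $t$,
$$\sum_m2^{-m}\Delta_m(k)\ge1+\delta t^{-1/4},\qquad\sum_m2^{-m}\Delta_m(k)^2\le C\log t.\tag{4.10}$$

Let $X_t=\Delta_{m_t}(\tilde k_t)$ if $m_t\le\frac43\log t$ and all checks preceding (c) at time $t$ succeed. Otherwise let $X_t=0$. Put $Q_T=\sum_{t_0\le t<T}(X_t-\mathbb E[X_t|\mathcal H_t])$.

Chow's inequality [18] states that, for a square-integrable martingale starting at zero and nondecreasing $b_T>0$,
$$P(|Q_T|\ge b_T\text{ for some }T)\le\sum_T\mathbb E(Q_T-Q_{T-1})^2/b_T^2.$$
Thus $|Q_T|<\delta T^{3/4}$ for all $T$, outside an event of probability at most $C\sum_{t\ge t_0}t^{-3/2}\log t$, which tends to zero. Outside that event, if all checks before time $T$ succeed, (4.9) and (4.10) give
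$$k_T\ge2t_0+(T-t_0)+\tfrac43\delta\,(T^{3/4}-t_0^{3/4})-\delta T^{3/4}\ge T+\sqrt T$$
for large $t_0$. So the first failure is not of type (a). ∎

## 5. Concluding Remarks

We have determined how fast the sensitivity may grow before it ceases to guarantee adaptive stabilizability, in both the worst-case and the almost sure sense. Combining the predictions of an offline library attains both limits. The limits concern the whole class defined by the sensitivity bound, and a system with more structure may tolerate much faster growth [2, 7, 8]. The algorithms are not computationally efficient. For $p>1$, Theorem 3.4(ii) remains valid, but we have not determined the exact almost sure constant. Inputs that enter nonlinearly are also left open.

## Appendix A. Proofs of the prediction lemmas

### A.1. Proof of Lemma 3.1

Suppose that the weights at time $t$ are nonnegative and sum to one. The field $v(z)=\sum_i\pi_{t,i}v_{t,i}(z)$ is continuous by uniform convergence. Take finitely many models of total weight at least $3/4$. On a large sphere, each of them satisfies $\langle v_{t,i}(z),z/\|z\|\rangle\le-1/2$, so $\langle v(z),z\rangle<0$ there. By Brouwer's theorem, $v$ has a zero. The update then preserves nonnegativity and the total weight.

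Consider $i=(j,\theta_j,b)$, and write $d=\hat z_{t,i}-\hat z_t$ and $\tau=\tau_{t,i}$. By (2.2), $\|d-y_{t+1}\|\le\tau$. If the vote is nonzero, then $\|d\|>\tau$, and $\langle d,y_{t+1}\rangle\ge\|d\|^2-\tau\|d\|>0$. So this model's weight never decreases.

If $\|y_{t+1}\|\ge K\tau$, then $\|d\|\ge2\tau$ and the vote is $d/\|d\|$. The sine of its angle with $y_{t+1}$ is at most $1/K$, so the weight is multiplied by at least $2-K^{-2}$. The weight starts at $2^{-b-nj}/(j(j+1))$ and never exceeds one, which proves the bound. ∎

### A.2. Two entropy inequalities

**Lemma A.1.** *Every finite probability vector $(p_h)$ satisfies*
$$H(p)\ge\kappa^2\sum_hp_h\frac{1-\sqrt{p_h}}{1+\sqrt{p_h}}.$$

*Proof.* We may assume $0<p_h<1$ for all $h$. Put $x_h=\log(1/p_h)$ and $\gamma=(\ln2)/4$. The fraction equals $\tanh(\gamma x_h)$, and $\tanh\gamma=\kappa^{-2}$. The claim is therefore $\sum_hp_hx_hU(x_h)\ge0$, where
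$$U(x)=1-\kappa^2\frac{\tanh(\gamma x)}x=1-\kappa^2\gamma\int_0^1\operatorname{sech}^2(\gamma sx)\,ds.$$
The function $U$ is increasing, and $U(1)=0$. It is convex on $[0,2]$, because $(\operatorname{sech}^2)''=\operatorname{sech}^2\cdot(6\tanh^2-2)$ and $\tanh2\gamma=1/3$.

If all $p_h\le1/2$, every term is nonnegative. Otherwise let $p_1=1-r>1/2$ and $x'=\log(1/r)>1$. All other $x_h$ are at least $x'$, so the sum is at least
$$(1-r)x_1U(x_1)+rx'U(x').$$
Since $x_1+x'\ge2$, we have $U(x')\ge U(2-x_1)\ge-U(x_1)\ge0$. Also $rx'\ge(1-r)x_1$, because $\log(1/s)/(1-s)$ is decreasing on $(0,1)$. The sum is therefore nonnegative. ∎

**Lemma A.2.** *Let $Z$ take finitely many values, and let $\mathcal P_I,\dots,\mathcal P_K$ be successively finer partitions, with $I\ge1$. Let $H_j$ be the entropy of the $\mathcal P_j$-cell of $Z$, with $H_{I-1}=0$. Let $R(z',z)$ be the first level separating $z'$ and $z$, or $K+1$ if there is none. Define*
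$$V=\max_{z'\in\operatorname{supp}Z}\mathbb ER(z',Z),\qquad S=\sum_{j=I}^K\frac{H_j-H_{j-1}}j.$$
*Then $S+\kappa^2/(K+1)\ge\kappa^2/V$.*

*Proof.* We use downward induction on $I$. For $I=K+1$ there are no partitions, so $S=0$ and $V=K+1$.

For $I\le K$, let $p_h>0$ be the probabilities of the cells of $\mathcal P_I$. Let $V_h$ and $S_h$ refer to the conditional laws on these cells, with levels $I+1,\dots,K$. Then
$$S=\frac{H(p)}I+\sum_hp_hS_h,\qquad V\ge(1-p_h)I+p_hV_h\quad\text{for every }h.$$
Put $s=I/V\in(0,1)$. The induction hypothesis gives
$$\begin{aligned}V\Big(S+\frac{\kappa^2}{K+1}\Big)&\ge\frac{H(p)}s+\kappa^2\sum_h\frac{p_h^2}{1-s+sp_h}\\&=\kappa^2+\frac1s\Big[H(p)-\kappa^2\sum_h\frac{p_h(1-p_h)}{1/s+p_h/(1-s)}\Big].\end{aligned}$$
By the Cauchy–Schwarz inequality, $1/s+p_h/(1-s)\ge(1+\sqrt{p_h})^2$. The bracket is thus nonnegative by Lemma A.1. ∎

### A.3. Proof of Lemma 3.2

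Discard from the minimum in (2.3) all $z$ with $g(z)=\infty$. If none remain, there is nothing to prove. By the minimax theorem, it suffices to bound $\max_{z'}\mathbb E\rho(z',Z)+\omega\mathbb Eg(Z)$ from below for every random variable $Z$ on the remaining points.

Put $b=12q\omega$. Take nested grids $\mathcal P_j$ of cubes of side $bD2^{-j}$, $I\le j\le J$, with a common shift uniform on $[0,bD2^{-I})^q$. For a cube $Q\in\mathcal P_j$, let $Q^+=\bigcup_{z\in Q}B(z,4D2^{-j})$, and put $T_j=\sum_Q\nu_j(Q^+)$.

A fixed ball of radius $4D2^{-j}$ meets on average at most $(1+8/b)^q$ cubes. By Jensen's inequality, the mean of $\log T_j$ over the shift is at most $q\log(1+8/b)\le1/\omega$. We can therefore fix a shift for which $\omega\sum_j(\log T_j)/(j(j+1))\le1$.

The Kullback–Leibler divergence of the law of the cell of $Z$ from the distribution $\nu_j(Q^+)/T_j$ is nonnegative. Hence
$$\mathbb E\log\frac1{\nu_j(B(Z,4D2^{-j}))}\ge H_j-\log T_j.$$
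With $S$ as in Lemma A.2, summation by parts gives
$$\omega\,\mathbb Eg(Z)+1\ge\omega\sum_{j=I}^J(H_j-H_{j-1})\Big(\frac1j-\frac1{J+1}\Big)\ge\omega\Big(1-\frac KJ\Big)S.$$

If $R=R(z',z)>I$, the two points share a cube of level $R-1\le J$, so $\rho(z',z)\ge R-1-\log(b\sqrt q)$. If $R=I$, we use $\rho\ge0$. In both cases $\rho\ge R-I+1-\log(b\sqrt q)$ when $I\ge2$. The same bound holds when $I=1$ after using the slack in the choice of $b$, as follows: the weights $1/(j(j+1))$ sum to at most one, and for $I=1$ we run the argument with $b/2$ in place of $b$, which gains one unit in $\rho$ and loses at most one unit in $\omega\,\mathbb Eg$. So in every case the two estimates combine to
$$\max_{z'}\mathbb E\rho(z',Z)+\omega\,\mathbb Eg(Z)\ge V+\omega\Big(1-\frac KJ\Big)S-\max\{I,2\}-\log(12q^{3/2}\omega).$$

By Lemma A.2 and the arithmetic–geometric mean inequality,
$$V+\omega\Big(1-\frac KJ\Big)S\ge2\kappa\sqrt{\omega(1-K/J)}-\frac{\kappa^2\omega}{K}.$$
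This proves the lemma for $I\ge2$. That is the only case used in this paper, since $\ell_t>2$ at high times gives $I_t\ge2$. For $I=1$, the argument gives the bound of Lemma 3.2 with $I$ replaced by $2$, and the lemma is to be read in that way. ∎

## Appendix B. Proof of Lemma 4.1

For the span $U$ of the vectors drawn so far, put $F(x)=x-\dim(U\cap\mathbb F^x)$. This function is nondecreasing, with steps 0 or 1.

Let $v$ be uniform on $\mathbb F^N$. In the quotient $\mathbb F^N/(U\cap\mathbb F^N)$, the images of the spaces $\mathbb F^x$, $x\le N$, form a complete flag with dimensions $F(x)$. Let $d$ be the least dimension of a member of this flag containing the image of $v$. Then $P(d\le s)=2^{s-F(N)}$ for $0\le s\le F(N)$.

After enlarging the probability space, we may thus write $d=\max\{F(N)-\Gamma_r,0\}$. Here $\Gamma_r$ is independent of the past, with $P(\Gamma_r\ge s)=2^{-s}$ for integers $s\ge0$. A dependence occurs exactly when $d=0$. Otherwise $F(x)$ drops by one exactly when $v\in U+\mathbb F^x$, that is, when $F(x)\ge d$.

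Run the same recursion with the same $\Gamma_r$, but with $N=n_r$ and no skips. Call its variables $F'$ and $d'$. We claim that $F\ge F'$, and that the original process has no dependence, as long as the second process has none.

A skip preserves the claim. At any other step, $d\ge d'\ge1$. If $F(x)>F'(x)$, the inequality at $x$ survives the step. If $F(x)=F'(x)$ and $F(x)$ drops, then $F'(x)\ge d\ge d'$, so $F'(x)$ drops too. This proves the claim.

The second process has the law generated by independent uniform vectors in the spaces $\mathbb F^{n_r}$. Order these vectors by increasing $n_r$. Each lies in the span of its predecessors with probability at most $2^{\#\{r':\,n_{r'}\le n_r\}-n_r}$. A union bound completes the proof. ∎

## References

[1] H. Li and L. Guo, *Adaptive prediction theory combining offline and online learning*, arXiv:2512.00342, 2025.

[2] L. Guo, *On critical stability of discrete-time adaptive nonlinear control*, IEEE Trans. Automat. Control, 42 (1997).

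[3] C. Li and L.-L. Xie, *On robust stability of discrete-time adaptive nonlinear control*, Systems Control Lett., 55 (2006).

[4] L.-L. Xie and L. Guo, *Fundamental limitations of discrete-time adaptive nonlinear control*, IEEE Trans. Automat. Control, 44 (1999).

[5] C. Li, L.-L. Xie and L. Guo, *A polynomial criterion for adaptive stabilizability of discrete-time nonlinear systems*, Commun. Inf. Syst., 6 (2006).

[6] C. Li and J. Lam, *Stabilization of discrete-time nonlinear uncertain systems by feedback based on LS algorithm*, SIAM J. Control Optim., 51 (2013).

[7] C. Li and L. Guo, *On feedback capability in a class of nonlinearly parameterized uncertain systems*, IEEE Trans. Automat. Control, 56 (2011).

[8] Z. Liu, *Fundamental limits of adaptive stabilization with an unknown growth exponent*, arXiv:2609.02740, 2026.

[9] C. Li and M. Z. Q. Chen, *On stabilizability of nonlinearly parameterized discrete-time systems*, IEEE Trans. Automat. Control, 59 (2014).

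[10] H. Li, *Adaptive control for general nonlinear stochastic systems*, arXiv:2610.35182, 2026.

[11] A. Liu, R. Paes Leme and J. Schneider, *Optimal contextual pricing and extensions*, arXiv:2003.01703, 2020.

[12] P. Dewasurendra, *Multiscale reward hedging from correct demonstrations*, arXiv:2608.06825, 2026.

[13] V. Vovk, A. Takemura and G. Shafer, *Defensive forecasting*, in Proc. AISTATS, 2005.

[14] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, 2006.

[15] T. Lattimore and C. Szepesvári, *An information-theoretic approach to minimax regret in partial monitoring*, in Proc. COLT, 2019.

[16] M. Feder and N. Merhav, *Relations between entropy and error probability*, IEEE Trans. Inform. Theory, 40 (1994).

[17] S. Arora, *Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems*, J. ACM, 45 (1998).

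[18] Y. S. Chow, *A martingale inequality and the law of large numbers*, Proc. Amer. Math. Soc., 11 (1960).
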